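\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\bpara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\ts}{T_{\mathsf S}}
\newcommand{\ob}{\Omega_{\mathsf B}}
\newcommand{\MO}{\mathscr{M}_\lambda}

\begin{document}

\title{Unfolding Multiband Modulo Samples:\\ A Short Proof by Tapered Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shtendel and Bhandari showed that noiseless, single-channel modulo samples of a signal with $P$ bands of half-width $\ob$ can be unfolded when the sampling rate exceeds $2^{P-1}e\,\ob$. They assume known carriers, an amplitude bound, and an initial run of samples without folds. We give a short proof of their theorem, with its constants unchanged. Tapering a prediction filter by a sinc window reduces the analysis to one use of the Cauchy--Schwarz inequality and Plancherel's identity. With a longer filter and a correspondingly long initial run, the same estimate permits unfolding at every rate above $P\ob/\pi$. At or below that rate, unfolding is impossible for some carriers.
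\end{abstract}

\begin{IEEEkeywords}
Linear prediction, modulo sampling, multiband signals, unlimited sensing.
\end{IEEEkeywords}

\section{Introduction}

A multiband (MB) signal occupies a few frequency intervals, which may lie far apart. Its Nyquist rate is set by the outermost frequencies, whereas Landau's lower bound on the sampling density involves only the total length of the intervals \cite{Landau}. One therefore wants sampling guarantees that do not depend on where the bands are.

Amplitude is a second obstacle to acquisition. In the Unlimited Sensing Framework (USF) of Bhandari, Krahmer and Raskar \cite{BKR}, the input is reduced modulo $2\lambda$ before sampling, so the converter never saturates. For a single band, the samples can be unfolded by high-order finite differences \cite{BKR,Yan}. They can also be unfolded by linear prediction, as Romanov and Ordentlich \cite{RO} showed, building on \cite{OTHSW}. The analysis in \cite{RO} is a brief Fourier estimate, but it requires finite energy, and its filter length depends on that energy.

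Shtendel and Bhandari \cite[Theorem~1]{SB} proved an unfolding theorem for MB signals. Its sampling rate is independent of the carriers, and its filter length depends on the peak amplitude rather than the energy. Their proof relates a carrier-adapted filter to finite differences through a convolution identity, established by a separate induction. It expands the filter in elementary symmetric polynomials, bounds the coefficients by Vandermonde's identity, and imports the finite-difference estimate of \cite{BKR}, which rests on Taylor expansion and Bernstein's inequality. The folds are then removed by a three-case analysis of the filtered residual. We know of no other proof of this theorem.

\bpara{Contributions.} We replace that chain of estimates by one inequality. If the taps of a filter are multiplied by a sinc window, the window can be moved onto the signal, where it turns an amplitude bound into an energy bound. The window equals $1$ at the origin, so a predictor remains a predictor of the same length. This yields:
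\begin{enumerate}
\item A self-contained proof of the theorem of \cite{SB}, consisting of identity \eqref{eq:unfold}, Lemma~\ref{lem:taper} and one choice of polynomial. It uses no finite-difference estimate, no Bernstein inequality and no formula for the filter coefficients.
\item As a by-product, the exact sampling rate above which unfolding from a sufficiently long fold-free run is possible for every set of known carriers. This rate is linear in $P$.
\end{enumerate}
The ingredients have earlier sources. The prediction recursion and the Fourier estimate for finite-energy signals are those of \cite{RO}. The polynomial with zeros at the carriers is that of \cite{SB}. Bandlimited windows are a classical device in sampling theory \cite{HT}, applied to MB signals in \cite{Selva}. What we add is the use of such a window on the predictor, and the observation that it gives the constants of \cite{SB}.

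\bpara{Notation.} We write $\sinc t=(\sin t)/t$ with $\sinc 0=1$, and $\widehat f(\omega)=\int f(t)e^{-\jmath\omega t}\,dt$. The class $\mathcal B_\Omega$ consists of the bounded continuous functions $f:\mathbb R\to\mathbb C$ whose distributional Fourier transform is supported in $[-\Omega,\Omega]$. Finite energy is not assumed.

\section{Towards a Short Proof}
\label{sec:proof}

\bpara{Signal Model.} As in \cite{SB}, let
\begin{equation}
\label{eq:model}
x(t)=\sum_{p=0}^{P-1}\varphi_p(t)\,e^{-\jmath\omega_p t},
\qquad \varphi_p\in\mathcal B_{\ob},\quad \|\varphi_p\|_\infty\le\beta,
\end{equation}
where the carriers $\omega_p\in\mathbb R$ and the numbers $\ob,\beta>0$ are known. We do not need the carrier separation assumed in \cite{SB}.

\bpara{Problem Formulation.} For $\lambda>0$, the map $\MO$ reduces real and imaginary parts modulo $2\lambda$ to $[-\lambda,\lambda)$; the endpoint convention will not matter. We observe $y[k]=\MO(x[k])$, where $x[k]=x(k\ts)$ and $k\in\mathbb Z$, and we seek $x[k]$. The index $k_0$ of the first fold is the least $k$ with $y[k]\ne x[k]$.

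\bpara{Solution Approach.} Any guess $a\in\mathbb C$ within $\lambda$ of a sample can be corrected exactly \cite{RO}:
\begin{equation}
\label{eq:unfold}
|x[k]-a|<\lambda\quad\Longrightarrow\quad x[k]=a+\MO(y[k]-a).
\end{equation}
Indeed, $\MO(y[k]-a)=\MO(x[k]-a)=x[k]-a$. It therefore suffices to predict each sample from its predecessors with error less than $\lambda$.

\subsection{The Tapered Filter}

\begin{lemma}
\label{lem:taper}
Let $x$ be as in \eqref{eq:model} and let $\varepsilon>0$. Suppose that $H(z)=\sum_{n=0}^{L}h_nz^n$ satisfies $|H(e^{\jmath\omega\ts})|\le\delta$ on each interval $I_p=\{\omega:|\omega-\omega_p|\le\ob+\varepsilon\}$. Then, for every $k\in\mathbb Z$,
\begin{equation}
\label{eq:taper}
\Bigl|\sum_{n=0}^{L}h_n\sinc(\varepsilon n\ts)\,x[k-n]\Bigr|
\le P\beta\,\delta\sqrt{1+\ob/\varepsilon}.
\end{equation}
\end{lemma}

\begin{proof}
Let $x_p$ be the $p$-th summand in \eqref{eq:model} and put $g(t)=\sinc(\varepsilon t)\,x_p(k\ts-t)$. The second factor has its spectrum within $\ob$ of $\omega_p$, and the first is the average of $e^{\jmath\nu t}$ over $|\nu|\le\varepsilon$. Hence $\widehat g$ is supported in $I_p$. Also $\|g\|_2^2\le\beta^2\int\sinc^2(\varepsilon t)\,dt=\pi\beta^2/\varepsilon$. Fourier inversion, Cauchy--Schwarz and Plancherel now give
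\[
\Bigl|\sum_{n=0}^{L}h_n\,g(n\ts)\Bigr|
=\Bigl|\frac1{2\pi}\int_{I_p}H(e^{\jmath\omega\ts})\,\widehat g(\omega)\,d\omega\Bigr|
\le\delta\sqrt{\frac{\ob+\varepsilon}{\pi}}\;\|g\|_2
\le\beta\,\delta\sqrt{1+\ob/\varepsilon}.
\]
Summing over $p$ proves \eqref{eq:taper}.
\end{proof}

\subsection{Recovery Algorithm}

Set $q=2^{P-1}e\,\ob\ts$. Apart from its last sentence, which records the filter length, the following is \cite[Theorem~1]{SB} written in terms of $q$.

\begin{theorem}[Shtendel--Bhandari]
\label{th:main}
Let $x$ be as in \eqref{eq:model} with $\beta\in2\lambda\mathbb Z$, and let $k_0$ be the index of the first fold. Suppose that $N$ is a positive integer with $k_0>NP+1$, and that
\begin{equation}
\label{eq:cond}
q<1,\qquad N\ge\left\lceil\frac{\log\lambda-\log(P\beta)}{\log(Pq)}\right\rceil.
\end{equation}
Then all samples $x[k]$, $k\in\mathbb Z$, can be recovered from $y$. If moreover $Pq<1$, each $x[k]$ can be computed from $y[k]$ and the $NP$ preceding samples of $x$.
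\end{theorem}

\begin{proof}
Since $q<1$, there is an integer $M\ge1$ with $P\beta q^M\le\lambda$. If $Pq<1$, then \eqref{eq:cond} gives $P\beta(Pq)^N\le\lambda$, and we take $M=N$. Let
\begin{equation}
\label{eq:H}
\varepsilon=\frac{\ob}{2},\qquad
H(z)=\prod_{p=0}^{P-1}\bigl(1-e^{-\jmath\omega_p\ts}z\bigr)^{M}=\sum_{n=0}^{MP}h_nz^n .
\end{equation}
For $\omega\in I_p$ we have $|1-e^{\jmath(\omega-\omega_p)\ts}|\le\frac32\ob\ts$, and the corresponding factor of each other carrier has modulus at most $2$. So Lemma~\ref{lem:taper} applies with $\delta=\bigl(\frac{3q}{2e}\bigr)^M$. As $h_0=1$, the prediction
\begin{equation}
\label{eq:pred}
a[k]=-\sum_{n\ge1}h_n\sinc(\varepsilon n\ts)\,x[k-n]
\end{equation}
satisfies
\[
|x[k]-a[k]|\le\sqrt3\,\Bigl(\frac{3}{2e}\Bigr)^{M}P\beta q^M<\lambda,
\]
because $3\sqrt3<2e$. By \eqref{eq:unfold}, we obtain $x[k]$ from $y[k]$ and the $MP$ preceding samples of $x$. Since $x[k]=y[k]$ for all $k\le NP+1$, induction on $k$ recovers every sample.
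\end{proof}

Algorithm~\ref{alg:main} states the resulting procedure. It does not need to locate $k_0$.

\begin{algorithm}[!t]
\caption{Unfolding by Tapered Prediction}
\label{alg:main}
{\bf Input:} $y$, $\{\omega_p\}$, $\ob$, $\ts$, $\lambda$, $N$, and $M$ as chosen in the proof of Theorem~\ref{th:main}.\\
{\bf Result:} the samples $x[k]$.
\begin{enumerate}
\item Compute $h_1,\dots,h_{MP}$ from \eqref{eq:H}.
\item Set $x[k]=y[k]$ for $k\le NP+1$.
\item For $k=NP+2,NP+3,\dots$, compute $a[k]$ from \eqref{eq:pred} and set $x[k]=a[k]+\MO(y[k]-a[k])$.
\end{enumerate}
\end{algorithm}

\section{Scope of the Guarantee}

The proof of Theorem~\ref{th:main} is complete and uses nothing from this section.

\bpara{Filter Length.} The error bound requires only $P\beta q^M\le\lambda$. Hence, if $\log(Pq)$ is replaced by $\log q$ in \eqref{eq:cond}, then $NP$ preceding samples suffice for every $q<1$. We have kept $\log(Pq)$ as printed in \cite{SB}. That lower bound on $N$ is undefined when $Pq=1$ and nonpositive when $Pq>1$, and in both cases our proof still recovers $x$, with a suitable $M$.

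For $q<1<Pq$, no method can make do with $y[k]$ and $L=NP$ preceding samples for all $\beta$. To see this, take
\[
d(t)=2\lambda\,e^{-\jmath\omega_0t}\sinc^{L+1}\Bigl(\frac{\ob t}{L+1}\Bigr)\prod_{n=1}^{L}\Bigl(1+\frac{t}{n\ts}\Bigr),
\]
which tends to $0$ at infinity. For large $\beta$ and a large integer $m$, both signals $\pm d(t-m\ts)$ satisfy the hypotheses of Theorem~\ref{th:main}. Both have $x[m-L]=\dots=x[m-1]=0$ and $y[m]=0$, yet $x[m]=\pm2\lambda$.

\bpara{The Untapered Filter.} Up to sign and indexing conventions, the taps $h_n$ in \eqref{eq:H} form the filter of \cite{SB}. They can be used without the taper if one quotes Bernstein's inequality, $\|f'\|_\infty\le\Omega\|f\|_\infty$ for $f\in\mathcal B_\Omega$ \cite[Ch.~11]{Boas}. The operation $x(t)\mapsto x(t)-e^{-\jmath\omega_i\ts}x(t-\ts)$ replaces each envelope $\varphi_p$ by
\[
\varphi_p(t)-e^{\jmath(\omega_p-\omega_i)\ts}\varphi_p(t-\ts)\in\mathcal B_{\ob}.
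\]
This multiplies its supremum by at most $2$, and by at most $\ob\ts$ when $p=i$. Applying the operation $M$ times for each $i$ gives $\bigl|\sum_nh_nx[k-n]\bigr|\le P\beta(q/e)^M<\lambda$, so \eqref{eq:unfold} applies again. For $P=1$ this is the finite-difference bound of \cite[Lemma~1]{Yan}.

\bpara{Sampling Rate.} Lemma~\ref{lem:taper} accepts any polynomial. With the Chebyshev polynomial of \cite{RO}, it lowers the required rate to $P\ob/\pi$, the Landau rate of $P$ disjoint bands, at the cost of a longer filter.

\begin{proposition}
\label{prop:landau}
\leavevmode
\begin{enumerate}
\item If $\ts<\pi/(P\ob)$, there is an integer $L$, depending only on $P$, $\ob\ts$ and $\beta/\lambda$, with the following property. For every signal \eqref{eq:model} with known carriers, each $x[k]$ can be computed from $y[k]$ and the $L$ preceding samples of $x$.
\item If $\ts\ge\pi/(P\ob)$ and $\beta\ge2\lambda$, there are carriers with disjoint bands for which unfolding fails. Namely, for every $k_0$, two signals \eqref{eq:model} with first fold at $k_0$ have different samples and identical modulo samples.
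\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:supp}. Part 1) rests on a gap in the aliased spectrum, and is close to known results. For finite-energy envelopes it follows from \cite{RO} after a frequency shift, though with $L$ depending on the energy. Prediction of bounded sequences with a spectral gap is studied in \cite{Dok}.

\section{Conclusions}

The MB unfolding theorem of \cite{SB} follows from a pointwise bound on a polynomial, once the predictor is tapered so that Plancherel's identity applies. A different polynomial in the same lemma gives the exact rate threshold for arbitrary known carriers. All of these results concern noiseless samples and require an initial run without folds. We have not addressed quantization noise or unknown carriers.

\section{Supplementary Material}
\label{sec:supp}

\begin{proof}[Proof of Proposition~\ref{prop:landau}]
1) Define $\varepsilon>0$ by $2\varepsilon\ts=\pi/P-\ob\ts$. The points $e^{\jmath\omega_p\ts}$ miss an open arc of length $2\pi/P$, so they lie within an angle $\pi-\pi/P$ of some point $\zeta$ on the unit circle. Every $\omega\in\bigcup_pI_p$ therefore satisfies $e^{\jmath\omega\ts}=\zeta e^{\jmath\theta}$ with
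\[
|\theta|\le\pi-\pi/P+(\ob+\varepsilon)\ts=\pi-\varepsilon\ts .
\]
Put $s=\cos(\varepsilon\ts/2)\in(0,1)$, so that $|\sin(\theta/2)|\le s$. Let $C_K$ be the Chebyshev polynomial of degree $K\ge1$. It has leading coefficient $2^{K-1}$, and $|C_K|\le1$ on $[-1,1]$. The formula
\[
H(\zeta z)=2s^{2K}z^K\,C_K\Bigl(1+\frac{z+z^{-1}-2}{2s^2}\Bigr)
\]
defines a polynomial $H$ of degree $2K$ with $H(0)=1$. At $z=e^{\jmath\theta}$ the argument of $C_K$ is $1-2\sin^2(\theta/2)/s^2\in[-1,1]$, so Lemma~\ref{lem:taper} applies with $\delta=2s^{2K}$. Choose $K$ with $2P\beta s^{2K}\sqrt{1+\ob/\varepsilon}<\lambda$. Then \eqref{eq:pred} and \eqref{eq:unfold} prove the claim with $L=2K$.

2) Take $\omega_p=2\pi p\,(m+1/P)/\ts$, with an integer $m$ large enough to make the bands disjoint, and let
\[
d(t)=\frac{2\lambda}{P}\,\sinc\Bigl(\frac{\pi t}{P\ts}\Bigr)\sum_{p=0}^{P-1}e^{-\jmath\omega_pt}.
\]
This has the form \eqref{eq:model}, since $\pi/(P\ts)\le\ob$. At $t=k\ts$ the sum vanishes unless $P$ divides $k$, and the sinc factor vanishes when $k$ is a nonzero multiple of $P$. Thus $d(0)=2\lambda$ and all other samples are zero. The signals $\pm d(t-k_0\ts)$ have their first fold at $k_0$ and differ there, while all of their modulo samples vanish.
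\end{proof}

\end{document}
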